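\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\rev}[1]{\overleftarrow{#1}}

\begin{document}
\title{How much does the duplication with transposition distance to the root depend on the reading direction?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A duplication with transposition turns $abcd$ into $abcbd$, so the copy always lands to the right of the original. For a fixed alphabet of size $q\ge2$, we ask how far apart the distances to the root of a string and of its reversal can be. For exact duplication and strings at distance at most $m$, we prove that the largest distance of the reversal is $m\cdot2^{(\log m)^{1/2+o(1)}}$. The overhead thus exceeds every power of $\log m$ and is below every positive power of $m$. The same holds for the number of phrases in the LZ77 factorization without self-overlaps. For strings of length at most $n$, the largest ratio of the two distances is $\Theta(\log n)$. If each copy may contain a fixed fraction $\beta$ of errors, this ratio becomes $\Theta(n/\log^2n)$ for $0<\beta<(q-1)/q$ and $\Theta(1)$ for $(q-1)/q<\beta<1$.
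\end{abstract}

\section{Introduction}
Many repeats in a genome arise when a piece of DNA is copied to another location. Polyanskii and Vorobyev~\cite{PV} model this by the operation $abcd\to abcbd$. They measure a string by its distance to the root, which is the least number of such operations producing it from a string with no repeated symbol.

This operation has a direction, while the two strands of a DNA molecule are read in opposite directions. Complementing the symbols does not affect the distance, so passing to the other strand amounts to reversing the string. Can one strand be close to its root and the other far from its own? Equivalently, how efficiently can copying to the right imitate copying to the left? We answer this question for both exact and approximate duplication.

\subsection{Related Work}
The distance to the root was introduced for tandem duplications by Alon, Bruck, Farnoud and Jain~\cite{ABFJ}. Tandem duplication commutes with reversal, so our question does not arise there. For duplication with transposition, it is proved in~\cite{PV} that the largest distance at length $n$ is $\Theta(n/\log n)$ when the error fraction $\beta$ is below $(q-1)/q$, and $\Theta(\log n)$ when it is above. These maxima do not compare a given string with its reversal.

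If every copy must be appended at the end, we obtain the end duplication of~\cite{FSB}, which is essentially the LZ77 factorization~\cite{ZL} without self-overlaps. Reversal increases the LZ77 size by a factor $O(\log n)$. This follows by counting distinct substrings~\cite{RRRS,KNP}, as noted by Bannai et al.~\cite{Bannai}. The work closest to ours is that of Shibata and Fujie~\cite{SF}, who show that the factor $\Omega(\log n)$ is attained. Their strings are built from the bit-reversal permutation over a growing alphabet. Bille et al.~\cite{Bille} use a binary encoding of related strings to separate LZ77 from grammars.

These results leave two issues. First, lower bounds for LZ77 do not transfer to our distance. With transposition, a substring can be created, used as a source and then destroyed by later insertions, and this can save a factor of order $\log n$ (Remark~\ref{rem}). Second, a string at distance $m$ may have length exponential in $m$. In terms of the size $m$ alone, and for LZ77 without self-overlaps, the results above place the worst-case size of the reversal between $\Omega(m\log m)$ and $O(m^2)$. We know of no better earlier bounds, and we improve both.

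\subsection{Notation}
We fix an alphabet $\{0,\dots,q-1\}$ with $q\ge2$. Logarithms are binary, and implicit constants may depend on $q$ and $\beta$. The reversal of $x$ is $\rev x$, and $N(x,k)$ is the number of distinct substrings of $x$ of length $k$. A \emph{root} is a nonempty string with distinct symbols. For $0\le\beta<1$, a $\beta$-approximate duplication is a step $abcd\to abc\hat bd$, where $|\hat b|=|b|\ge1$ and $\hat b$ differs from $b$ in at most $\beta|b|$ positions. Let $f_\beta(x)$ be the least number of such steps leading from a root to $x$, and put $f=f_0$. We use the bounds
\begin{gather}
\log(|x|/q)\le f_\beta(x)\le f(x)=O(|x|/\log|x|),\label{eq:basic}\\
f_\beta(x)=O(\log|x|)\quad\text{for fixed }\beta>(q-1)/q,\label{eq:plotkin}
\end{gather}
proved in~\cite{PV} and valid for $|x|\ge2$. An exact duplication creates at most $2(k-1)$ distinct substrings of length $k$ (see the proof of~\cite[Lemma~4]{PV}), so
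\begin{equation}\label{eq:count}
N(x,k)\le q+2kf(x).
\end{equation}

An interval of positions of a string $y$ is \emph{new} if the string it spells has no occurrence lying entirely to its left. An interval containing a new interval is new, and disjoint new intervals spell different strings. Let $z(y)$ be the least number of intervals, called \emph{phrases}, in a partition of $y$ in which every phrase is a single position or is not new. This is the LZ77 size without self-overlaps. Deleting the phrases that are not new, from right to left, leads to a root. Hence $f(y)\le z(y)$.

We record a derivation of $y$ in $F$ steps by the final positions of its symbols. Let $S_j\subseteq[1,|y|]$ be the set of positions present after step $j$, for $0\le j\le F$. A \emph{segment} of $S_j$ is a set of consecutive elements of $S_j$. The \emph{block} $B_j=S_j\setminus S_{j-1}$ is a segment of $S_j$, and its \emph{source} is a segment of $S_{j-1}$ lying to the left of $\min B_j$. A \emph{seam} of step $j$ is a pair $p<p'$ of consecutive elements of $S_j$, exactly one of which is in $B_j$. Each step has at most two seams.

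The quantities we study are
\[
g(m):=\max\{f(\rev x):f(x)\le m\},\qquad
\rho_\beta(n):=\max\Bigl\{\frac{f_\beta(\rev x)}{f_\beta(x)}:|x|\le n,\ x\text{ is not a root}\Bigr\}.
\]

\subsection{Main Results}
Our main result places no restriction on the length.
\begin{theorem}\label{th:free}
There are constants $c,C>0$ such that, for all large $m$,
\[
c\,m\,\frac{2^{\sqrt{\log m}}}{\sqrt{\log m}}\le g(m)\le m\,2^{C\sqrt{\log m\log\log m}}.
\]
In particular, $g(m)=m\cdot2^{(\log m)^{1/2+o(1)}}$. The same bounds hold for $\max\{z(\rev x):z(x)\le m\}$.
\end{theorem}
The upper bound applies to every string obtained from a root by $m$ moves, deletions and copies (in either direction) of substrings. In terms of the length, we find the exact order.
\begin{theorem}\label{th:exact}
We have $\rho_0(n)=\Theta(\log n)$ as $n\to\infty$.
\end{theorem}
With any fixed positive error fraction below $(q-1)/q$, a string and its reversal can lie at opposite ends of the range~\eqref{eq:basic}.
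\begin{theorem}\label{th:approx}
For fixed $\beta$ and $n\to\infty$,
\[
\rho_\beta(n)=\begin{cases}\Theta(n/\log^2n)&\text{if }0<\beta<(q-1)/q,\\ \Theta(1)&\text{if }(q-1)/q<\beta<1.\end{cases}
\]
\end{theorem}

\subsection{Outline}
Sections~\ref{sec:free}, \ref{sec:exact} and~\ref{sec:approx} prove the three theorems, each with the upper bound first. Theorem~\ref{th:free} rests on an amortized count of phrases and on a construction that reuses concatenations on many time scales. The lower bound in Theorem~\ref{th:exact} uses a planar graph attached to a derivation, and that in Theorem~\ref{th:approx} is probabilistic. Section~\ref{sec:concl} states two open questions.

\section{Proof of Theorem~\ref{th:free}}\label{sec:free}
We bound $z(\rev x)$ from above when $f(x)\le m$, and we construct $x$ with $z(x)\le m$ and $f(\rev x)$ large. Since $f\le z$, Corollaries~\ref{cor:up} and~\ref{cor:low} then give all statements of the theorem.

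\subsection{Upper Bound in Terms of the Distance}
A \emph{splice} replaces a string by a concatenation of at most four of its substrings. Copying, moving and deleting a substring are splices. In particular, $\rev x$ is obtained from a root by $f(x)$ splices.

A \emph{boundary} is the place between two adjacent symbols. Suppose that the boundaries of a string carry positive integer labels. A \emph{labelled substring} is a substring together with the labels of its inner boundaries. The \emph{right arm} of a boundary with label $a$ is the longest labelled substring that starts just after it and has only labels smaller than $a$. The \emph{left arm} is defined symmetrically. We call the labelling \emph{coherent} if the following hold.
\begin{itemize}
\item[(A)] For each label $a$, all right arms of boundaries labelled $a$ are prefixes of the longest one, $R_a$. All their left arms are suffixes of the longest one, $L_a$.
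\item[(B)] Between two boundaries with the same label there is a boundary with a larger label.
\end{itemize}

\begin{lemma}\label{lem:label}
A string obtained from a root by $m$ splices has a coherent labelling with labels at most $3m+q$.
\end{lemma}
\begin{proof}
Give the boundaries of the root distinct labels below $q$. In a splice, let each part keep its labels, and give the joints distinct labels larger than all previous ones. At most three labels are added, and each occurs once. Two equal old labels either lie in the same part or are separated by a joint, so (B) persists. A right arm of an old label stays inside its part, and is therefore a prefix of a right arm of that label before the splice. Left arms behave in the same way, so (A) persists.
\end{proof}

The accounting in Step~3 below is in the spirit of amortized bounds for path compression~\cite{TvL}.

\begin{lemma}\label{lem:amort}
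Let $s\ge2$ and $d\ge1$ be integers. If $y$ has a coherent labelling with labels at most $M=s^d$, then
\[
z(y)=O\bigl(d\,(8d+13)^d s^4M\bigr).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: cells and marks.}
A \emph{$\theta$-cell} of a labelled string is a maximal interval whose inner labels are at most $\theta$. We claim the following.
\begin{itemize}
\item[$(*)$] For any $\theta$ and any set $J$ of labels, the $\theta$-cells of $y$ bounded on both sides by labels from $J$ spell at most $2|J|$ distinct labelled strings.
\end{itemize}
Indeed, the two bounding labels exceed $\theta$, and they differ by (B). If the larger one, $a$, is on the left, then the cell is the first $\theta$-cell of $R_a$. Otherwise it is the last $\theta$-cell of $L_a$.

Parse $y$ from left to right. Each phrase is the longest interval at the current position that is not new, or a single position if there is no such interval. For each phrase except the last, define its \emph{witness} to be the phrase together with the next position. Witnesses are new, and no two share an inner boundary. In each witness, \emph{mark} the inner boundary with the largest label. Then $z(y)$ is at most the number of marks plus one.

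A cell that has a mark as an inner boundary contains the whole witness of that mark, so it is new. By (B), the marks with label $\theta$ lie in different $\theta$-cells. By $(*)$, there are at most $2M+2$ of them. Thus there are at most $M(2M+2)\le s^{2d+2}$ marks in all.

\emph{Step 2: a recursion over ranges of labels.}
For $0\le i\le d$, divide $[1,M]$ into consecutive \emph{bands} of size $s^i$. For a band $J$, call a $(\max J)$-cell of $y$ \emph{$J$-active} if one of its inner boundaries is a mark with label in $J$. Let $K_i$ be the number of $J$-active cells, summed over all bands of size $s^i$. Then $K_d\le1$, and $K_0$ is the number of marks. It suffices to prove
\begin{equation}\label{eq:rec}
K_{i-1}\le(8d+13)K_i+O(ds^4M),\qquad 1\le i\le d.
\end{equation}

Fix a band $J=(\theta_0,\theta_s]$ of size $s^i$, with sub-bands $J_j=(\theta_{j-1},\theta_j]$ of size $s^{i-1}$ for $1\le j\le s$. Let $Q_1,\dots,Q_k$ be the $J$-active cells from left to right, so that $k\le s^{2d+2}$. Every $J_j$-active cell $C$ lies in some $Q_t$, so we may assume $k\ge1$. We count the pairs $(j,C)$.

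If $C=Q_t$, then $J_j$ is the sub-band containing the largest inner label of $Q_t$. This gives at most $k$ pairs. If $C$ touches neither end of $Q_t$, then both bounding labels are in $J$. For fixed $j$ these cells are disjoint and new, so $(*)$ allows at most $2|J|$ of them. In the remaining cases, $C$ is a proper suffix or a proper prefix of $Q_t$. We show that each of these two cases gives at most
\begin{equation}\label{eq:suffix}
(4d+6)k+O(ds^4|J|)
\end{equation}
pairs. Summing over $J$ then yields~\eqref{eq:rec}.

\emph{Step 3: suffixes and prefixes.}
Let $\mathcal P$ be the set of labelled strings that are $\theta_j$-cells of some $R_a$, where $a\in J$ occurs as a label and $1\le j\le s$. A cell that is neither first nor last in $R_a$ is covered by $(*)$, because $R_a$ occurs in $y$. Hence $|\mathcal P|\le4s|J|$. For $P\in\mathcal P$, let $D(P)$ be the least $t$ such that $P$, with its labels ignored, occurs in $Q_t$. Put $D(P)=k$ if there is no such $t$. Define the \emph{waiting time} $\omega_t(P)=D(P)-t+1$.

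Fix $t$. List the pairs in which the cell is a proper suffix of $Q_t$ as $(j_1,C_1),\dots,(j_r,C_r)$, with $j_1>\dots>j_r$. Choose in $C_u$ a mark $\mu_u$ with label in $J_{j_u}$. Its label exceeds $\theta_{j_{u+1}}$, so $\mu_u$ is not an inner boundary of $C_{u+1}$. Thus $C_1\supsetneq\dots\supsetneq C_r$, and $\mu_1,\dots,\mu_r$ appear from left to right. The witness of $\mu_u$ lies in $C_u$ and to the left of $\mu_{u+1}$. Consequently,
\begin{equation}\label{eq:new}
C_u\setminus C_{u+2}\text{ is new for }1\le u\le r-2.
\end{equation}

The boundary preceding $C_1$ has a label $a\in J$ with $a>\theta_{j_1}$, so $C_1$ is a prefix of $R_a$. Let $P_u\in\mathcal P$ be the $\theta_{j_u}$-cell of $R_a$ that contains position $|C_1|$. Then $P_1\supseteq\dots\supseteq P_r$, and $C_u$ is a labelled prefix of $P_u$. Since $C_u$ is new, $P_u$ does not occur in $Q_1,\dots,Q_{t-1}$. Therefore
\[
k\ge\omega_t(P_1)\ge\dots\ge\omega_t(P_r)\ge1.
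\]
For $u\le r-2$, call $(t,u)$ \emph{slow} if $\omega_t(P_{u+2})>\omega_t(P_u)/s$. Among the indices $u\le r-2$ of either parity, at most $\log_sk\le2d+2$ are not slow. So for each $t$, all but at most $4d+6$ of the $r$ indices are slow.

Assign to a slow pair $(t,u)$ the \emph{type} $(P_u,j_{u+2})$. There are at most $4s^2|J|$ types, and pairs of the same type have different $t$. Consider slow pairs $(t,u)$ and $(t',u')$ of type $(P,j)$ with $t<t'$, and use primes for the cells in $Q_{t'}$. By~\eqref{eq:new}, the interval $E=C'_{u'}\setminus C'_{u'+2}$ is new. Both $E$ and $C_u$ spell prefixes of $P$, and $C_u$ lies to the left of $E$. Hence $|E|>|C_u|$.

The boundary of $P$ that follows the prefix $E$ has a label larger than $\theta_j$. So this prefix contains the whole $\theta_j$-cell of $P$ around position $|C_u|$, which is $P_{u+2}$. Thus $P_{u+2}$ occurs in $Q_{t'}$, and
\[
2(t'-t)\ge t'-t+1\ge\omega_t(P_{u+2})>\omega_t(P)/s.
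\]
It follows that $\omega_{t'}(P)=\omega_t(P)-(t'-t)<(1-\frac1{2s})\,\omega_t(P)$. These waiting times lie in $[1,k]$, so each type has at most $1+2s\ln k=O(ds^2)$ slow pairs. This proves~\eqref{eq:suffix} for suffixes.

For prefixes, exchange left and right inside each $Q_t$, use $L_a$ in place of $R_a$, and keep the order $Q_1,\dots,Q_k$. The argument is unchanged, since it uses newness only to exclude occurrences in cells $Q_t$ with a smaller index.
\end{proof}

Take $d=\lceil\sqrt{\log m/\log\log m}\,\rceil$ and $s=\lceil(3m+q)^{1/d}\rceil$. Then $s^d\le2^d(3m+q)$, and both $d\log d$ and $\log s$ are $O(\sqrt{\log m\log\log m})$. The two lemmas give the following.
\begin{corollary}\label{cor:up}
If $y$ is obtained from a root by at most $m$ splices, then $f(y)\le z(y)\le m\,2^{O(\sqrt{\log m\log\log m})}$ as $m\to\infty$. This applies to $y=\rev x$ whenever $f(x)\le m$.
\end{corollary}

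\subsection{Lower Bound in Terms of the Distance}
Inequality~\eqref{eq:count} cannot distinguish a string from its reversal. We replace it by a version that adds up the contributions of rapidly growing prefixes.
\begin{lemma}\label{lem:scales}
Let $y$ be a binary string with prefixes $y^{(0)},\dots,y^{(T-1)}$ of lengths $n_0,\dots,n_{T-1}$. Let $k_0,\dots,k_T$ be integers with $3\le k_t\le n_t\le k_{t+1}/2$ for $0\le t<T$. Then
\[
f(y)\ge\frac14\sum_{t=0}^{T-1}\frac{N(y^{(t)},k_t)}{k_t}.
\]
\end{lemma}
\begin{proof}
Fix a shortest derivation of $y$. For a substring $u$ of $y^{(t)}$ of length $k_t$, take the least $j$ such that a segment of $S_j$ contained in $[1,n_t]$ spells $u$. We have $j\ge1$, since $|S_0|\le2$. By minimality, the segment meets $B_j$. It is not contained in $B_j$, since the source of $B_j$ lies further left and is present earlier. So it contains a seam $(p,p')$ of step $j$, with $p\le n_t$.

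At most $\min(k_t,p)$ segments of $S_j$ of size $k_t$ contain $p$. Hence the seam contributes at most $\sum_{t:\,n_t\ge p}\min(1,p/k_t)\le1+\frac12+\frac14+\dots=2$ to the sum in the statement. There are at most $2f(y)$ seams.
\end{proof}

In the next construction, each round concatenates $s$ strings, and Lemma~\ref{lem:scales} charges for every joint. The context of each joint reappears inside a longer context in a later round. For this reason it is enough to carry out the concatenations in a small fraction of the rounds.

\begin{lemma}\label{lem:constr}
Let $d\ge1$ and $s=2^d$, and let $T$ be a positive multiple of $s^d$. There is a binary string $x$ with $z(x)=O(dT)$ and $f(\rev x)\ge(s-1)T/8$.
\end{lemma}
\begin{proof}
\emph{Construction.}
There are rounds $t=0,\dots,2T-1$. A round is \emph{stored} if at least one of the $d$ lowest base-$s$ digits of $t$ is zero, counting leading zeros. At most $2Td/s$ rounds are stored. Put $k_t=(16s^2)^{t+1}$ and $G_0=01$. In round $t$, define
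\begin{gather*}
H_t=G_t\,1\,0^{k_t}\,1\,G_t^{2s},\qquad
u_{t,i}=U_{t,i}\,1\,0^{k_t}\,1\,G_t^{2i-1}\,V_{t,i}\quad(1\le i\le s),\\
Y_t=u_{t,1}\cdots u_{t,s},\qquad
G_{t+1}=\begin{cases}H_tY_t&\text{if round $t$ is stored,}\\H_t&\text{otherwise.}\end{cases}
\end{gather*}
Here $U_{t,i}$ is a nonempty suffix and $V_{t,i}$ a nonempty prefix of $G_t$, both to be chosen. Note that $u_{t,i}$ occurs in $H_t$, and that $G_t$ is a prefix of $G_{t+1}$.

A \emph{dyadic range} is a set $I=\{j2^\ell+1,\dots,(j+1)2^\ell\}\subseteq[1,s]$. Write $Y_t[I]$ for the concatenation of the strings $u_{t,i}$ with $i\in I$. We ensure two properties for every $t$.
\begin{itemize}
\item[(a)] If $I$ is a dyadic range of size $2^\ell$ and $t\ge s^\ell$, then $Y_{t-s^\ell}[I]$ occurs in $G_t$.
\item[(b)] If $I$ and $I'$ are the left and right halves of a dyadic range of size $2^{\ell+1}$ and $t\ge s^\ell$, then $Y_t[I]$ ends with $Y_{t-s^\ell}[I]$, and $Y_t[I']$ begins with $Y_{t-s^\ell}[I']$.
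\end{itemize}
Assume (b) for all rounds before $t$. For $\ell=0$, property (a) holds because $u_{t-1,i}$ occurs in $H_{t-1}$. For $\ell\ge1$, consider the rounds $t_j=t-s^\ell+js^{\ell-1}$ with $0\le j<s$, all of which precede $t$. By (b) applied to the halves of $I$, each of the strings $Y_{t_0}[I],\dots,Y_{t_{s-1}}[I]$ occurs in the next. One of the numbers $t_j$ has digit zero at weight $s^{\ell-1}$, so that round is stored. This gives (a).

Every index $i$ is the last element of at most one left half and the first element of at most one right half. To obtain (b) in round $t$, it therefore suffices to give each $u_{t,i}$ at most one prescribed suffix and at most one prescribed prefix. By (a), the prescribed strings occur in $G_t$. Let $U_{t,i}$ begin with the prescribed prefix and let $V_{t,i}$ end with the prescribed suffix. Where nothing is prescribed, take all of $G_t$.

\emph{The cheap direction.}
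We form a list $X_1=0$, $X_2=1$, $X_3,\dots,X_e$ that includes all the $G_t$. Each entry after the second is a concatenation of two substrings of earlier entries. By repeated doubling, $O(d)$ entries per round produce $0^{k_t}$, $G_t^{2s}$ and $H_t$. A stored round needs $s$ more entries to append $u_{t,1},\dots,u_{t,s}$. Hence $e=O(dT)$. By (a) with $\ell=d$, each $Y_t$ with $t<T$ occurs in $G_{t+s^d}$. So the string
\[
x=\rev{X_1}\cdots\rev{X_e}\;\rev{Y_{T-1}}\cdots\rev{Y_0}
\]
satisfies $z(x)\le2e+T=O(dT)$.

\emph{The expensive direction.}
The string $\rev x$ has the prefixes $y^{(t)}=Y_0\cdots Y_t$ for $t<T$. By induction, $2\le|G_t|\le k_t/(4s)$. Indeed, this bound gives $|H_t|\le2k_t$, then $|Y_t|\le2sk_t$, and then $|G_{t+1}|\le4sk_t=k_{t+1}/(4s)$. It follows that $k_t\le|y^{(t)}|\le4sk_t\le k_{t+1}/2$.

For $1\le i<s$, the string $Y_t$ contains $0^{k_t}c_i0^{k_t}$, where $c_i=1\,G_t^{2i-1}V_{t,i}U_{t,i+1}\,1$. We have
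\[
(2i-1)|G_t|<|c_i|-2\le(2i+1)|G_t|.
\]
Thus the lengths $|c_i|$ are distinct and at most $2s|G_t|\le k_t/2$. The strings $0^ac_i0^{k_t-|c_i|-a}$, for $1\le i<s$ and $0\le a\le k_t/2$, are therefore distinct substrings of $Y_t$. So $N(y^{(t)},k_t)\ge(s-1)k_t/2$, and Lemma~\ref{lem:scales} gives $f(\rev x)\ge(s-1)T/8$.
\end{proof}

Write the first bound of the lemma as $z(x)\le C_0dT$. For large $m$, take $d=\lfloor\sqrt{\log m}\rfloor-1$, so that $C_0d\,2^{d^2}\le m$. Let $T$ be the largest multiple of $s^d=2^{d^2}$ with $C_0dT\le m$. Then $T\ge m/(2C_0d)$, which gives the following.
\begin{corollary}\label{cor:low}
For all large $m$, there is a binary string $x$ with $z(x)\le m$ and $f(\rev x)=\Omega\bigl(m\,2^{\sqrt{\log m}}/\sqrt{\log m}\bigr)$.
\end{corollary}

\section{Proof of Theorem~\ref{th:exact}}\label{sec:exact}
\subsection{Upper Bound in Terms of the Length}
The argument is standard~\cite{RRRS,KNP}. We include it because our sources may not overlap their copies.

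Let $y=\rev x$ have length $n$, and number its positions from $0$. Suppose that $[ik,(i+1)k)$ is new, where $i\ge2$ and $(i+2)k\le n$. The leftmost occurrence of the string it spells lies in $[(i-1)k,(i+1)k)$. Each interval $[p,p+3k)$ with $(i-2)k<p\le(i-1)k$ contains this occurrence, and so is itself a leftmost occurrence. Different $i$ give disjoint ranges of $p$. By~\eqref{eq:count}, at most $N(y,3k)/k+3\le6f(x)+q+3$ of the intervals $[ik,(i+1)k)$ are new.

Cut $y$ into at most $1+\log n$ intervals whose lengths are decreasing powers of two, and repeatedly halve every new interval of length greater than one. For each power of two $k$, at most $6f(x)+q+3$ intervals of length $k$ are halved.
\begin{corollary}
We have $f(\rev x)\le z(\rev x)\le(6f(x)+q+4)(1+\log|x|)$. Hence $\rho_0(n)=O(\log n)$.
\end{corollary}

\subsection{Lower Bound in Terms of the Length}
We use a binary version of the strings of~\cite{SF}. The main task is to control sources that do not survive in the final string. Call a family of strings, or \emph{rows}, \emph{$\lambda$-aligned} if any two occurrences in the rows of the same string of length $\lambda$ have the same offset from the start of their row.

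\begin{lemma}\label{lem:planar}
Let a binary string $y$ begin with a concatenation of $K$ rows that are $\lambda$-aligned. For $1\le j\le h$, let $\mathcal W_j$ be a family of intervals of length $2^{j+2}\lambda$, called windows, all of whose subintervals of length $2^j\lambda$ are new. Suppose that each window lies inside a row, and that the windows of all families are pairwise disjoint. Then
\[
f(y)\ge\frac13\sum_{j=1}^h\bigl(|\mathcal W_j|-2K\bigr).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a plane graph.}
Fix a derivation with $F=f(y)$ steps, and add $\lambda$ dummy positions at both ends of every $S_t$. Let $\Pi_t$ be the directed path whose vertices are the segments of $S_t$ of size $\lambda$, from left to right. Its edges correspond to the segments of size $\lambda+1$. Put $\Gamma=\Pi_0\cup\dots\cup\Pi_F$.

Step $t$ replaces a subpath of $\Pi_{t-1}$ with $\lambda$ edges by a path with $\lambda+|B_t|$ edges and the same ends. All inner vertices of the replacement meet $B_t$, so they have not appeared before. Draw $\Pi_0$ horizontally, and draw each replacement below the subpath it replaces. This is a plane drawing of $\Gamma$ with one bounded face per step.

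The \emph{signed length} of an oriented cycle is the number of its forward edges minus the number of its backward edges. The counterclockwise boundary of face $t$ has signed length $|B_t|>0$. The signed length of a counterclockwise cycle is the sum over the faces it encloses. Hence no cycle of $\Gamma$ has signed length zero.

\emph{Step 2: a forest.}
Two adjacent positions of $y$ that appear at different steps form a seam of the later step. So at most $2F$ windows contain such a pair. The root has at most two symbols, so every other window $W$ lies inside one block. The corresponding part of the source lies to the left of $W$, spells the same string, and defines a \emph{source path} in $\Gamma$ with $|W|-\lambda$ edges. Let $N_j$ be the number of these windows in $\mathcal W_j$. Each row also defines a \emph{row path} in $\Pi_F$.

Let $\Gamma'$ be the union of all source paths and row paths. Each vertex of $\Gamma'$ spells a substring of a row, so it has a well-defined offset. Each edge of $\Gamma'$ increases the offset by one. A cycle in $\Gamma'$ would thus have signed length zero, and so $\Gamma'$ is a forest.

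At most $\lambda(F+K)$ edges of $\Gamma'$ lie outside the row paths. Indeed, $\lambda F$ edges of $\Gamma$ are not on $\Pi_F$, and at most $\lambda K$ edges of $\Pi_F$ cross a border between rows.

\emph{Step 3: counting edges.}
If paths $P_1,\dots,P_r$ in a forest pairwise share at most $e$ edges, then their union has at least $\sum_i(|P_i|-2e)$ edges, where $|P_i|$ counts edges. To see this, root every tree, and choose a path $P$ whose top vertex $v$ is deepest. Every other path meeting $P$ contains $v$, so the edges it shares with $P$ are within distance $e$ of $v$. Thus at most $2e$ edges of $P$ are shared. Remove $P$ and apply induction.

Fix $j$ and put $k=2^j\lambda$. Consider the $K$ row paths and the $N_j$ source paths from $\mathcal W_j$. The row paths are disjoint. Any two paths in a forest that meet do so in a subpath, and a common subpath with $k-\lambda$ edges spells a string of length $k$. If the source path of $W$ shared such a subpath with a row path, a substring of $W$ of length $k$ would occur in $y$ to the left of $W$. If two source paths shared one, two disjoint windows would have a common substring of length $k$. Both contradict newness.

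We may therefore take $e=k-\lambda$. Counting the edges outside the row paths gives
\[
\lambda(F+K)\ge N_j(4k-\lambda)-2(k-\lambda)(N_j+K)\ge2k(N_j-K).
\]
So $N_j\le K+(F+K)/2^{j+1}$, and $\sum_j|\mathcal W_j|\le2F+hK+(F+K)/2\le3F+2hK$.
\end{proof}

Let $K=2^h$. For a \emph{column} $c\in[0,64K)$ with binary digits $c_1,\dots,c_{h+6}$ and a bit $a$, define the codeword
\[
E(c,a)=11\;0c_1\;0c_2\cdots0c_{h+6}\;0a\;0
\]
of length $\gamma=2h+17$. A similar code is used in~\cite{Bille}. In a concatenation of codewords, $11$ occurs only at the start of a codeword. Let $\pi(c)\in[0,K)$ be the number obtained by reversing the last $h$ bits of $c$. Put $a_{r,c}=1$ if $\pi(c)<r$, and $a_{r,c}=0$ otherwise. Define the rows
\[
w_r=E(0,a_{r,0})\,E(1,a_{r,1})\cdots E(64K-1,a_{r,64K-1}),\qquad0\le r<K.
\]
They are $\lambda$-aligned for $\lambda=2\gamma$, because a substring of this length contains a whole codeword.

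The \emph{level} of $w_r$ is the least $j\ge0$ such that $2^{h-j}$ divides $r$. Two rows $w_r,w_{r'}$ of level at most $j$, with $r<r'$, differ in all columns with $\pi(c)\in[r,r+2^{h-j})$. These columns form a residue class modulo $2^j$. Let $v$ be a concatenation of all rows in order of nondecreasing level, and put $y=v\,w_{K-1}\cdots w_1w_0$.

For $1\le j\le h$, cut each of the $2^{j-1}$ rows of level $j$ in $v$ into windows of $2^{j+3}$ codewords. This gives $|\mathcal W_j|=4K$. A subinterval of a window of length $2^j\lambda$ contains $2^j$ consecutive codewords. An occurrence to its left would place these codewords in the same columns of another row of level at most $j$, which is impossible. Lemma~\ref{lem:planar} now gives $f(y)\ge2hK/3$.

On the other hand, $x=\rev y=\rev{w_0}\cdots\rev{w_{K-1}}\,\rev v$ has $f(x)=O(K)$. The string $\rev{w_0}$ has length $\Theta(K\log K)$, so it takes $O(K)$ steps by~\eqref{eq:basic}. The rows $w_r$ and $w_{r+1}$ differ in $64$ symbols, so each further reversed row can be appended in at most $129$ steps. Appending $\rev v$ takes $K$ more steps. Since $|x|=128K^2(2h+17)$, we can take $h=\Theta(\log n)$ with $|x|\le n$.
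\begin{corollary}
We have $\rho_0(n)=\Omega(\log n)$, already for binary strings.
\end{corollary}

\begin{remark}\label{rem}
A lower bound on $z(y)$ would not have been enough. Define $w'_0,\dots,w'_K$ and $v'$ as above, with $E(c,0)0^a$ in place of $E(c,a)$ and with $v'$ formed from $w'_0,\dots,w'_{K-1}$. Put $y'=w'_Kv'$. The $4hK$ windows are still new, for the same reason, so $z(y')\ge4hK$. However, $f(y')=O(K)$. First build $w'_0$ as a working prefix. Then, for $r=0,\dots,K-1$, copy this prefix to the place of $w'_r$ in $v'$, and turn the prefix into $w'_{r+1}$ by duplicating $64$ zeros. Thus $z(y')/f(y')=\Omega(\log|y'|)$.
\end{remark}

\section{Proof of Theorem~\ref{th:approx}}\label{sec:approx}
Throughout this section, $\beta^*=(q-1)/q$.

\subsection{Upper Bound for Approximate Duplication}
If $x$ is not a root, then $f_\beta(x)\ge\max\{1,\log(|x|/q)\}$. We bound $f_\beta(\rev x)$ by~\eqref{eq:basic} or~\eqref{eq:plotkin}. Palindromes show that $\rho_\beta(n)\ge1$.
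\begin{corollary}
For fixed $\beta\in(0,1)$, we have $\rho_\beta(n)=O(n/\log^2n)$. If $\beta>\beta^*$, then $\rho_\beta(n)=\Theta(1)$.
\end{corollary}

\subsection{Lower Bound for Approximate Duplication}
One approximate copy can put a linear number of random symbols at the end of a string. After reversal they form a prefix, which ought to be expensive. However, a block may spend all its errors inside this prefix while later insertions push the rest of it outside. To prevent this from helping, we make almost all the other symbols random as well. As in~\cite{ABFJ,PV}, we finish by counting derivations.

\begin{lemma}
Fix $0<\beta<\beta^*$, and put $r=\lceil1/\beta\rceil$ and $K=\lceil(2r^2+2)/(\beta^*-\beta)\rceil$. For every large integer $L$, there is a string $x$ of length $n=2KrL$ with $f_\beta(x)=O(\log n)$ and $f_\beta(\rev x)=\Omega(n/\log n)$.
\end{lemma}
\begin{proof}
A \emph{fresh} symbol is a uniformly random symbol independent of all previous ones. View $v_0=0^{rL}$ as $r$ slots of length $L$. For $1\le i<K$, obtain $v_i$ from $v_{i-1}$ by filling slot $i\bmod r$ with fresh symbols. Let $w=v_0\cdots v_{K-1}$. Obtain $\hat w$ from $w$ by replacing its last $KL$ symbols by fresh ones, and put $x=w\hat w$. Each of these copies changes at most a fraction $1/r\le\beta$ of the symbols. Hence $f_\beta(x)\le\lceil\log(rL)\rceil+K$ for every outcome.

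Let $y=\rev x$. At most $2r^2L$ positions of $y$ hold zeros inherited from $v_0$, and we call them \emph{constant}. Every fresh symbol occupies at most $2r$ positions. The first $KL$ positions hold fresh symbols that occupy no other position.

The \emph{skeleton} of a derivation consists of the length of the root and, for each step, the start and length of the source and the place of insertion. It determines the blocks and, for each position $p$ in a block, the position $\sigma(p)<p$ from which $p$ is copied. There are at most $q(n^3+1)^F$ skeletons with at most $F$ steps and final length $n$.

Fix a skeleton, and let $U$ be the union of its blocks that meet $[1,KL]$. Then $|U|\ge KL-q$. Also $\sigma(p)\le KL$ for all $p\in U$, since a source lies to the left of its whole block. Let $U'$ be the set of nonconstant positions in $U$, and put
\[
X=\sum_{p\in U'}\bigl(\mathbf 1[y_p\ne y_{\sigma(p)}]-\beta^*\bigr).
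\]
If $y$ has a $\beta$-approximate derivation with this skeleton and $L\ge q$, then
\[
X\le\beta|U|-\beta^*(|U|-2r^2L)\le-(\beta^*-\beta)(KL-q)+2r^2L\le-L.
\]

Reveal $y_1,\dots,y_{KL}$ in order, and then the other fresh symbols one at a time. Assign the term of $p$ in $X$ to the moment at which $y_p$ is revealed. At that moment $y_{\sigma(p)}$ is already known, so the term has conditional mean zero. Thus $X$ is a sum of at most $n$ martingale differences, each of absolute value at most $2r$. Azuma's inequality gives
\[
\Pr(X\le-L)\le\exp\Bigl(-\frac{L^2}{8r^2n}\Bigr)=e^{-\Omega(n)}.
\]
Take $F=\lfloor cn/\log n\rfloor$ with a sufficiently small constant $c>0$. By the union bound over skeletons, $f_\beta(y)>F$ with probability tending to one.
\end{proof}

The lengths $2KrL$ have bounded gaps, so we obtain the remaining part of Theorem~\ref{th:approx}.
\begin{corollary}
For fixed $0<\beta<(q-1)/q$, we have $\rho_\beta(n)=\Omega(n/\log^2n)$.
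\end{corollary}

\section{Conclusion}\label{sec:concl}
For exact duplication, the worst-case cost of reversing a string is a factor $2^{(\log m)^{1/2+o(1)}}$ in terms of its distance $m$, and a factor $\Theta(\log n)$ in terms of its length $n$. For a fixed error fraction $0<\beta<(q-1)/q$, the factor grows to $\Theta(n/\log^2n)$.

Two questions remain. The exponents in the two bounds of Theorem~\ref{th:free} differ by a factor of order $\sqrt{\log\log m}$, and we do not know whether $g(m)=m\,2^{\Theta(\sqrt{\log m})}$. Also, the strings of Corollary~\ref{cor:low} have length exponential in $m$. It would be interesting to know how short a string can be if its reversal is to show an overhead of this size.

\end{document}
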